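# Detecting the Maximal Coupling Watermark under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark for language models is useful only if it can be detected after the text has been edited. For the maximal coupling watermark, Xie, Li, Mallick, Su and Zhang found the detection boundary $2p+q=1$, where $n^{-p}$ is the fraction of surviving tokens and $n^{-q}$ is the uncertainty of each token. Their analysis allows only substitutions, so the text stays aligned with the key. We remove this restriction. With random insertions and deletions at rate $n^{-d}$, the boundary is $2p+q=(1+d)/2$. With worst-case insertions and deletions at that rate, it is $2p+q=d$. Polynomial-time tests attain both boundaries without knowing the parameters. More generally, for an i.i.d. editing law of any shape, we show that the text length must be replaced by the expected overlap of two independent alignments. Under regularity conditions on the text, one test attains this limit for all such laws, up to logarithmic factors.

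## 1 Introduction

Text written by large language models (LLMs) is hard to tell from human writing. Watermarking addresses this by tying each generated token to a secret key, so that a detector holding the key can test for dependence.

We study the watermark of Xie et al. (2024), an unbiased version of the green/red list scheme of Kirchenbauer et al. (2023). Let $\mathcal W$ be the vocabulary and $\boldsymbol P_t$ the next-token-prediction (NTP) distribution at step $t$. The key supplies a green list $\mathcal G_t\subset\mathcal W$ and a variable $\zeta_t\sim U[0,1]$. Write $\gamma_t=\sum_{w\in\mathcal G_t}P_{t,w}$ for the green mass. The decoder draws $w_t$ from $\boldsymbol P_t$ conditioned on being green if $\zeta_t\le\gamma_t$, and conditioned on being red otherwise.

Suppose that a fraction $\varepsilon\asymp n^{-p}$ of the $n$ tokens survives editing and that $1-\gamma_t\asymp n^{-q}$. The main theorem of Xie et al. places the detection boundary at $2p+q=1$. Higher criticism (HC) attains this boundary, whereas the sum test stops at $p+q=1/2$.

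That theorem assumes that the detector knows which $\zeta_t$ belongs to which token. With a key indexed by position, one deletion breaks this correspondence for the rest of the text. Xie et al. therefore restrict their formal setup to substitutions, and they set realignment aside because of concerns about multiple testing and computation. How much of the detectable region remains when the alignment is unknown? We consider the following hypotheses.

- $H_0$: the received text is independent of the key.
- $H_1^{(\mathrm{edit})}$: the received text comes from a watermarked text by substitutions, which spare a fraction $\varepsilon$ of the tokens, and by insertions and deletions at rate $\lambda\asymp n^{-d}$, where $0\le d\le1$.

**Theorem 1.1 (Informal).**

1. *If $2p+q>(1+d)/2$, random insertions and deletions of single tokens make reliable detection impossible, even for a detector that knows the NTP distributions.*
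2. *If $2p+q<(1+d)/2$, a polynomial-time test detects the watermark under such edits without knowing $p$, $q$ or $d$. Under deletions, HC and the sum test are already powerless when $2p+q>d$.*
3. *If the user may place $n^{1-d}$ insertions and deletions in the worst way, the boundary is $2p+q=d$.*

Both boundaries reduce to $2p+q=1$ at $d=1$. At $d=0$, a constant fraction of the positions is inserted or deleted, and yet random edits leave the whole region $2p+q<1/2$ detectable. The reason is that the detector does not have to recover the alignment. It only needs a narrow set of key–token pairs that contains most of it.

**Our Contributions.** We determine the detection boundary for i.i.d. editing laws of any shape, including laws that delete long passages (Theorems 3.2 and 3.4). The test that attains it does not depend on the law, and its type I error is controlled for every human text of every length. We compute the boundary for single-token and power-law edits (Theorem 3.5) and for worst-case edits (Theorem 3.7). The worst-case guarantee allows arbitrary autoregressive dependence. The larger region for random edits requires that later tokens do not cancel the signal of earlier ones, and we prove that some such condition is necessary (Proposition 3.8).

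## 2 Preliminaries

**Robust Watermark Detection.** Li et al. (2024) obtain the boundary $2p+q=1$ for the Gumbel-max watermark. Bhattacharyya and Bonnerjee (2026) determine the boundaries of the textGrain watermark, and Blanchet et al. (2026) study which positions retain a watermark. In all these works each received token comes with one known key variable.

Li et al. accommodate insertions and deletions by computing the key from the preceding $m$ tokens. This does not help in our regime. With a fixed vocabulary, $n$ distinct contexts require $m\ge\log_{|\mathcal W|}n$, and then the expected number $n\varepsilon^m$ of fully kept contexts vanishes. Kuditipudi et al. (2024) use a key indexed by position and align it with the text by an edit-distance cost. Christ et al. (2024) search for an intact substring, an idea we use in Theorem 3.7. We are not aware of an earlier detection boundary for a watermark whose alignment is unknown.

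**Hidden Paths.** The closest mathematical precedent is Arias-Castro et al. (2008), who detect a path of elevated means in an array of independent Gaussian variables. They find the threshold $n^{-1/4}$ for a random-walk path and a much higher threshold for a worst-case path. We borrow from them the use of path intersections in lower bounds and of sums over a strip in upper bounds. Our array of key–token scores is dependent, since its $n^2$ entries are built from $n$ keys and $n$ tokens. Our null hypothesis is also composite, and the law of the path is unknown.

The multiscale path in Theorem 3.7 is in the spirit of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). The Fourier construction in Theorem 3.4 adapts the level-set argument of Halász (1977). Correlations of block sums were used to align strings with deletions by Holden et al. (2020).

**Notation and Tools.** The vocabulary size $V=|\mathcal W|\ge2$ is fixed. We write $[n]=\{1,\dots,n\}$ and $x_-=\max(-x,0)$, and $e_w$ is the indicator vector of token $w$. Constants $c,C>0$ do not depend on $n$. We use two standard inequalities (Boucheron et al., 2013, Theorems 2.8 and 3.1).

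- *Hoeffding.* If $S$ is a sum of independent variables with ranges of lengths $2a_i$, then $\mathbb P(S-\mathbb ES\ge x)\le\exp(-x^2/(2\sum a_i^2))$.
- *Efron–Stein.* Let $T$ be a square-integrable function of independent variables, and let $T^{(l)}$ be its value after the $l$th variable is resampled. Then $\operatorname{Var}T\le\frac12\sum_l\mathbb E(T-T^{(l)})^2$.

## 3 Watermark Detection under Insertions and Deletions

**Setup.** Step $t$ of generation uses a pair $\omega_t=(\zeta_t,U_t)$, and all the variables $\zeta_1,U_1,\zeta_2,U_2,\dots$ are independent. The variable $U_t$ holds the randomness of the green list, of the model, and of the decoder's draw within a color, in separate components. The list $\mathcal G_t$ is a function of $U_t$, while $\boldsymbol P_t$ may also depend on $\omega_1,\dots,\omega_{t-1}$.

We call the model *fixed* if all $\boldsymbol P_t$ and $\mathcal G_t$ are nonrandom, as in the proofs of Xie et al. The model generates as many tokens as the user reads. The parameter $\Delta\in(0,1/2]$ measures the distance of the green masses from $0$ and $1$.

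### 3.1 Editing

The user's choices are described by $\mathcal E=(\eta_j,\kappa_j,h_j)_{j\le n}$, which is independent of $(\omega_t)$. Here $\eta_j\in\{-1,0,1,2,\dots\}$, and the $\kappa_j$ are i.i.d. Bernoulli$(\varepsilon)$ variables independent of $\eta$. The *filler* $h_1,\dots,h_n\in\mathcal W$ is the user's own text and may depend on $(\eta,\kappa)$.

> **Algorithm 1 (Editing).** Set $\tau_0=0$. For $j=1,\dots,n$, set $\tau_j=\tau_{j-1}+1+\eta_j$.
>
> 1. If $\eta_j=-1$, insert $\tilde w_j=h_j$.
> 2. Otherwise, delete $\eta_j$ tokens and *read* $w_{\tau_j}$. If $\kappa_j=1$, *keep* it, so that $\tilde w_j=w_{\tau_j}$. If $\kappa_j=0$, substitute $\tilde w_j=h_j$.

The alignment $j\mapsto\tau_j$ is strictly increasing on the read positions. When $\eta\equiv0$, the variable $\zeta_t$ is uniform on $[0,\gamma_t]$ for a kept green token and uniform on $[0,1]$ for a substituted token. These are the two components of the mixture of Xie et al.

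We speak of *random edits* when the $\eta_j$ are i.i.d. with
$$\lambda:=\mathbb P(\eta_1\ne0)\le\tfrac12\qquad\text{and}\qquad\mathbb E\eta_1\le1 .$$
Their law is otherwise arbitrary and may depend on $n$.

### 3.2 Detection

The detector sees $\tilde w_{1:n}$ and the key. A test *separates* the hypotheses if its type II error and its largest type I error over $H_0$ both tend to zero. The hypotheses *merge* if the law of the data under $H_1^{(\mathrm{edit})}$ is within total variation distance $o(1)$ of a law in $H_0$. In that case the two errors of any test sum to at least $1-o(1)$. Proofs not given here are in the Appendix.

Let $g_t(w)=1$ for $w\in\mathcal G_t$ and $g_t(w)=-1$ otherwise. For $0<\delta\le1/2$, define the score of token $w$ against key $t$ by
$$X_t(w)=\phi_\delta(\zeta_t)\,g_t(w),\qquad \phi_\delta(z)=\mathbf 1\{z\le\delta\}-\mathbf 1\{z>1-\delta\}.$$
For a given $w$, this score has mean $0$ and variance $2\delta$.

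**Lemma 3.1.** $\mathbb E[X_t(w_t)\mid\omega_{1:t-1},\boldsymbol P_t,\mathcal G_t]=2\min(\delta,\gamma_t,1-\gamma_t)$.

*Proof.* The token is green exactly when $\zeta_t\le\gamma_t$. The two indicators in $\phi_\delta$ therefore contribute $2\min(\delta,\gamma_t)-\delta$ and $2\min(\delta,1-\gamma_t)-\delta$. At least one of these minima equals $\delta$. ∎

**Effective Length.** For random edits, let $\tau'$ be an independent copy of $\tau$ and put
$$\Gamma_n=\sum_{j=1}^n\mathbb P(\tau_j=\tau_j').$$
Without insertions and deletions $\Gamma_n=n$, and the boundary of Xie et al. is where $\varepsilon^2\Delta\,n$ has order one. In general, $\Gamma_n$ takes the place of $n$.

**Theorem 3.2.** *Consider random edits, $\varepsilon\le1/V$, and any fixed model with $\min(\gamma_t,1-\gamma_t)\le\Delta$ for all $t$. There is a filler that makes the received tokens i.i.d. uniform and for which the hypotheses merge whenever $\varepsilon^2\Delta\,\Gamma_n\to0$.*

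This bound covers detectors that know the model and the editing law and use the entire text and key.

**Assumptions.** Let $\mathcal D=\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2n\rceil}\}$. Our positive results all have $\Delta\ge1/n$, and in their analysis $\delta$ is the largest element of $\mathcal D$ not exceeding $\Delta$. Put
$$\mu_{i,t}=\mathbb EX_i(w_t),\qquad m_t=\mu_{t,t}-\sum_{i<t}(\mu_{i,t})_- .$$
Thus $m_t$ is the mean score of token $t$ against its own key, less any negative mean scores against earlier keys. For some fixed integer $s\ge0$, we assume the following.

- **(A1) Bounded memory.** The token $w_t$ is a function of $\omega_{t-s},\dots,\omega_t$.
- **(A2) Net signal.** For all $t$, we have $m_t\ge0$ and $m_t+\dots+m_{t+s}\ge c\delta$.
- **(A3) Stable frequencies.** For some vector $u$ and all $J\subset[n]$, we have $\mathbb E\big\|\sum_{j\in J}(e_{\tilde w_j}-u)\big\|_1^2\le C|J|$.

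These assumptions concern only the alternative. By Lemma 3.1, every fixed model with $\Delta\le\gamma_t\le1-\Delta$ satisfies (A1) and (A2) with $s=0$.

For an example of (A3), let $(e_{w_t})$ and $(e_{h_j})$ be stationary with absolutely summable autocovariances, uniformly in $n$, and let $h$ be independent of $(\eta,\kappa)$. Given $(\eta,\kappa)$, the sum over $J$ has variance $O(|J|)$. Its conditional mean is affine in the binomial number of kept positions in $J$, so (A3) holds.

**Corridor Tests.** A *corridor* is a set $\mathcal C\subset[n]\times[n]$ of pairs (key index, text position). With $J_i=\{j:(i,j)\in\mathcal C\}$, define
$$A_{ij}=\mathbf 1\{j\in J_i\}-\frac{|J_i|}{n},\qquad Y_i=\sum_{j=1}^nA_{ij}X_i(\tilde w_j),\qquad Z(\mathcal C,\delta)=\frac{\sum_iY_i}{\big(\sum_iY_i^2\big)^{1/2}},$$
where $0/0=0$. The centering in $A_{ij}$ keeps frequent tokens from inflating the variance. The *scan* over a family $\mathcal F$ of corridors rejects $H_0$ when
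$$\max_{\mathcal C\in\mathcal F,\ \delta\in\mathcal D}Z(\mathcal C,\delta)\ge\sqrt{2\log(|\mathcal F||\mathcal D|/\alpha)}.$$

**Lemma 3.3.** *For every $n\ge2$ and every law in $H_0$, the scan has type I error at most $\alpha$.*

*Proof.* Condition on the text, the green lists and all $|\phi_\delta(\zeta_i)|$. The $Y_i$ are then constants multiplied by independent fair signs. Hoeffding's inequality gives $\mathbb P(Z\ge z)\le e^{-z^2/2}$ for $z>0$, and a union bound finishes the proof. ∎

We take $\alpha=1/n$ in the asymptotic statements about scans, and we use two families.

- The *band scan* uses the sets $\{(i,j)\in[n]\times[\ell]:|i-vj|\le b\}$. Here $\ell,b\le n$ are powers of two, and $v\in[0,2]$ is a multiple of $1/n$.
- The *Fourier scan* uses the sets
$$\Big\{(i,j)\in[n]\times[\ell]:\ \frac1R\sum_{l=1}^R\cos2\pi(\theta_li-\psi_lj)\ge\frac12\Big\}.$$
Here $\ell\le n$, $R=\lceil400\log n\rceil$, and all $\theta_l,\psi_l\in[0,1)$ are multiples of $1/(100n)$.

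With prefix sums, the band scan takes $O(n^2\log^3n)$ operations. The Fourier scan takes $n^{O(\log n)}$.

**Theorem 3.4 (Adaptive optimality).** *Consider random edits with any law, and assume (A1)–(A3). If $\varepsilon^2\Delta\,\Gamma_n/\log^3n\to\infty$, then the Fourier scan separates the hypotheses.*

When $\min(\gamma_t,1-\gamma_t)=\Delta$, the instances in Theorem 3.2 satisfy (A1)–(A3). The two theorems therefore match, for each editing law, up to the factor $\log^3n$.

**Detection Boundary.** Say that random edits have *index* $\beta=2$ if $\eta_1\in\{-1,0,1\}$. The insertion and deletion rates need not be equal. Say that they have index $\beta\in(1,2)$ if $\mathbb P(\eta_1=x)\asymp\lambda x^{-1-\beta}$ uniformly in $x\ge1$. This describes a user who sometimes deletes a long passage.

**Theorem 3.5.** *Consider random edits of fixed index $\beta\in(1,2]$, and let $N_n=n/(1+n\lambda)^{1/\beta}$.*

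1. *We have $\Gamma_n=O(N_n)$. In the setting of Theorem 3.2, the hypotheses therefore merge if $\varepsilon^2\Delta N_n\to0$.*
2. *Assume (A1) and (A2), and assume (A3) for intervals $J$ only. If $\varepsilon^2\Delta N_n\to\infty$, a test based on one band, chosen using the parameters, separates the hypotheses. If $\varepsilon^2\Delta N_n/\log n\to\infty$, so does the band scan.*

*In particular, let $\varepsilon\asymp n^{-p}$, $\Delta\asymp n^{-q}$ and $\lambda\asymp n^{-d}$, with $p>0$, $q\ge0$ and $0\le d\le1$. Then the detection boundary is*
$$2p+q=1-\frac{1-d}{\beta}.$$

**Higher Criticism and the Sum Test.** To use both colors, Xie et al. apply these tests to the folded values $\zeta_j'$, defined as $\zeta_j$ if $\tilde w_j\in\mathcal G_j$ and $1-\zeta_j$ otherwise. For $d<1$, no test based on these values reaches the new boundary.

**Proposition 3.6.** *Consider random edits with $\eta_1\ge0$, any filler, and a fixed model with $\min(\gamma_t,1-\gamma_t)\le\Delta$. Suppose that $\varepsilon^2\Delta/\lambda\to0$, as happens when $2p+q>d$. Then the law of $\zeta'_{1:n}$ is within total variation distance $o(1)$ of its null law.*

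### 3.3 Worst-Case Edits

Now let $\eta$ have any joint law, subject only to the budget $\sum_j|\eta_j|\le k$, where $0\le k\le n$. For each $\delta\in\mathcal D$ and each diagonal segment in $[2n]\times[n]$, the *segment scan* computes
$$\frac{\sum_{o=0}^{\ell-1}X_{i+o}(\tilde w_{j+o})}{\big(\sum_{o=0}^{\ell-1}X_{i+o}(\tilde w_{j+o})^2\big)^{1/2}}.$$
It rejects if one of these values is at least $\sqrt{2\log(2n^4|\mathcal D|)}$. By the proof of Lemma 3.3, its type I error is at most $1/n$.

**Theorem 3.7.** *Let $M_n=n/(k+1)$.*

1. *Suppose that $\mathbb P(\Delta\le\gamma_t\le1-\Delta\mid\omega_{1:t-1})\ge c$ for all $t$. If $\varepsilon^2\Delta M_n/\log n\to\infty$, then the segment scan separates the hypotheses, for any filler and any edits within the budget.*
2. *Consider a fixed model with $\min(\gamma_t,1-\gamma_t)\le\Delta$, and let $\varepsilon\le1/V$. If $\varepsilon^2\Delta M_n\log^2n\to0$, then the hypotheses merge for some filler and some edits within the budget.*

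For $k\asymp n^{1-d}$, the boundary is thus $2p+q=d$. It is also the limit of the boundary in Theorem 3.5 as $\beta\downarrow1$. Part 1 uses none of (A1)–(A3).

### 3.4 Autoregressive Cancellation

Theorem 3.7 with $k=0$ shows that autoregressive dependence does no harm when the text stays aligned. With deletions it can. The following model is unsure only of the order of two tokens, and a sum over a band barely notices that order.

Let $\mathcal W=\{+1,-1\}$ and $\mathcal G_t=\{+1\}$. The *swap model* generates independent pairs of tokens. At each odd step it picks one of four options uniformly at random, unseen by the detector. In the first two, it outputs $(+1,+1)$ or $(-1,-1)$. In the other two, the first token has green mass $\Delta$ or $1-\Delta$, and the second token is the opposite of the first.

**Proposition 3.8.** *Consider the swap model with an independent i.i.d. uniform filler and random edits with $\eta_1\in\{0,1\}$. With $p,q,d$ as in Theorem 3.5, the hypotheses merge if $2p+q>(1+3d)/4$.*

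This model satisfies (A1) with $s=1$, and it satisfies (A3) because its received tokens are i.i.d. It would also satisfy (A2) if $m_t$ were replaced by $\mu_{t,t}$. Since $(1+3d)/4<(1+d)/2$ for $d<1$, the subtraction in the definition of $m_t$ cannot be dropped.

## 4 Conclusions

Random insertions and deletions act on the maximal coupling watermark by reducing the effective text length from $n$ to $\Gamma_n$. This extends the boundary $2p+q=1$ to texts that are no longer aligned with their key, and adapting to the unknown editing law costs only logarithmic factors.

The power guarantees are asymptotic, with a fixed vocabulary, and we have not run experiments. The edits are independent of the generated text, and Theorems 3.2 and 3.7 use a least favorable filler for their lower bounds. We leave open the exact logarithmic factors, a polynomial-time version of Theorem 3.4, and the boundary for random edits when (A1)–(A3) fail.

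## A Appendix

Throughout, $\eta'$ is an independent copy of $\eta$ with alignment $\tau'$, and $D_j=\tau_j'-\tau_j$. A likelihood ratio $L$ gives total variation distance at most $\frac12(\mathbb E_0L^2-1)^{1/2}$, so $\mathbb E_0L^2\to1$ implies merging.

### A.1 Undetectability

**Lemma A.1.** *Consider a fixed model with $\min(\gamma_t,1-\gamma_t)\le\Delta$, and let $\varepsilon\le1/V$. Let the $\eta_j$ be independent, and put*
$$a=2V\varepsilon^2\Delta,\qquad\Gamma=\max_{0\le j<n}\sum_{j'=j+1}^n\mathbb P(D_{j'}=D_j).$$
*There is a filler that makes the received tokens i.i.d. uniform and has the following property. If $a\Gamma<1$, the likelihood ratio $L$ against an i.i.d. uniform text independent of the key satisfies $\mathbb E_0L^2\le(1-a\Gamma)^{-1}$.*

*Proof.* Given $\eta$, draw the $h_j$ independently of one another and of $\kappa$. At an inserted position, let $h_j$ be uniform. At a read position, let
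$$\mathbb P(h_j=w\mid\eta)=\frac{1/V-\varepsilon P_{\tau_j,w}}{1-\varepsilon}.$$
Given $\eta$, the received tokens are then independent and uniform.

Let $Q_t^+$ and $Q_t^-$ be $\boldsymbol P_t$ conditioned on green and on red. Put
$$B_t=\mathbf 1\{\zeta_t\le\gamma_t\}-\gamma_t,\qquad K_t=V(Q_t^+-Q_t^-),$$
with $K_t=0$ if $\gamma_t\in\{0,1\}$. Since $\mathbb P(w_t=w\mid\zeta_t)=P_{t,w}+B_tK_t(w)/V$, we have $L=\mathbb E_\eta L_\eta$, where
$$L_\eta=\prod_{j\text{ read}}\big(1+\varepsilon B_{\tau_j}K_{\tau_j}(\tilde w_j)\big).$$

Write $\langle f,f'\rangle=V^{-1}\sum_wf(w)f'(w)$. Then $\langle K_t,1\rangle=0$ and $\langle K_t,K_t\rangle\le2V$. Integrating over the text gives
$$\mathbb E_0L_\eta L_{\eta'}=\mathbb E_\zeta\prod_{j\text{ read by both}}\big(1+\varepsilon^2B_{\tau_j}B_{\tau'_j}\langle K_{\tau_j},K_{\tau'_j}\rangle\big).$$

Expand this product over subsets $J$ of positions. The $B_t$ are independent and centered, and $\tau,\tau'$ are injective on $J$. A term therefore vanishes unless $\tau(J)=\tau'(J)$. Both maps are increasing, so this forces $\tau_j=\tau_j'$ for every $j\in J$. Since $\mathbb EB_t^2\le\Delta$, we obtain
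$$\mathbb E_0L_\eta L_{\eta'}\le\prod_{j=1}^n\big(1+a\mathbf 1\{D_j=0\}\big).$$
Finally, $D$ has independent increments and $D_0=0$, so
$$\mathbb E_0L^2\le\sum_{r\ge0}a^r\sum_{j_1<\dots<j_r}\mathbb P(D_{j_1}=\dots=D_{j_r}=0)\le\sum_{r\ge0}(a\Gamma)^r.\qquad∎$$

The last step is Khas'minskii's classical argument for additive functionals.

*Proof of Theorem 3.2.* For i.i.d. edits $\Gamma=\Gamma_n$, so Lemma A.1 applies. ∎

### A.2 Power of a Corridor

**Lemma A.2.** *Consider random edits and assume (A1) and (A2). Let $\mathcal C\subset[n]\times[\ell]$ satisfy $|\mathcal C|\le\ell b$, where $b\ge1$ and $\ell\le n$. Assume (A3) for $[n]$ and for the rows $J_i$. Suppose that*
$$\sum_{j\le\ell}\mathbb P\big((\tau_j,j)\notin\mathcal C\big)=o(\ell)\qquad\text{and}\qquad\Lambda:=\frac{\varepsilon^2\Delta\ell}{b}\to\infty.\tag{1}$$
*Then $\mathbb P(Z(\mathcal C,\delta)\ge z)\to1$ whenever $z^2=o(\Lambda)$.*

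*Proof.* Let $T=\sum_iY_i$. We use throughout that $|A_{ij}|\le1$, $\sum_jA_{ij}=0$ and $\sum_{i,j}A_{ij}^2\le|\mathcal C|$. Also, (1) implies $\varepsilon\ell\to\infty$ and $b=o(n)$.

*The denominator.* Put $H_i=\|\sum_jA_{ij}e_{\tilde w_j}\|_1$, so that $|Y_i|\le|\phi_\delta(\zeta_i)|H_i$. We have
$$\sum_jA_{ij}e_{\tilde w_j}=\sum_{j\in J_i}(e_{\tilde w_j}-u)-\frac{|J_i|}n\sum_{j\le n}(e_{\tilde w_j}-u),$$
so (A3) gives $\mathbb EH_i^2\le C|J_i|$.

Let $H_i'$ be the value of $H_i$ after $\omega_i$ is resampled. It has the law of $H_i$ and is independent of $\zeta_i$. By (A1), at most $s+1$ received tokens change, so $H_i\le H_i'+2(s+1)$. For a nonempty row, it follows that
$$\mathbb EY_i^2\le2\delta\,\mathbb E(H_i'+2s+2)^2\le C\delta|J_i|.$$
For an empty row, $Y_i=0$. Hence
$$\mathbb E\sum_iY_i^2\le C\delta\ell b.\tag{2}$$

*The conditional mean.* Let $\mathcal K$ be the set of kept positions. Given $\mathcal E$, filler tokens have mean score zero, so
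$$\mathbb E[T\mid\mathcal E]=\sum_{j\in\mathcal K}\sum_{i\le n}A_{ij}\mu_{i,\tau_j}.$$
We have $|\mu_{i,t}|\le2\delta$, and $\mu_{i,t}=0$ unless $t-s\le i\le t$. Therefore
$$\mathbb E[T\mid\mathcal E]\ge\sum_{j\in\mathcal K\cap[\ell]}m_{\tau_j}-2\delta\sum_{j\in\mathcal K\cap[\ell]}\mathbf 1\{(\tau_j,j)\notin\mathcal C\}-\sum_i\frac{|J_i|}n\sum_{j\in\mathcal K}|\mu_{i,\tau_j}|.$$
The second term has mean $o(\varepsilon\delta\ell)$ by (1). The third has mean at most $2(s+1)\varepsilon\delta\ell b/n=o(\varepsilon\delta\ell)$.

For the first term, cut $[\ell]$ into blocks of $s+1$ positions. Each block has $\eta\equiv0$ with probability at least $2^{-s-1}$, independently of the others, and such a block reads $s+1$ consecutive tokens. By (A2), with probability tending to one, the sum of $m_{\tau_j}$ over the read positions $j\le\ell$ is at least $c\delta\ell$. Each term lies in $[0,2\delta]$ and is kept independently with probability $\varepsilon$. Since $\varepsilon\ell\to\infty$, Chebyshev's and Markov's inequalities give, with a smaller $c$,
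$$\mathbb P\big(\mathbb E[T\mid\mathcal E]\ge c\varepsilon\delta\ell\big)\to1.\tag{3}$$

*The conditional variance.* Given $\mathcal E$, the statistic $T$ depends on finitely many $\omega_l$. Resample $\omega_l$, mark the new values by a superscript $(l)$, and set $Y_l=0$ for $l>n$. Define
$$\mathcal N_l=\{j\in\mathcal K:l\le\tau_j\le l+s\},\qquad S_{jl}(w)=\sum_{i\ne l}A_{ij}X_i(w).$$
Then
$$T-T^{(l)}=Y_l-Y_l^{(l)}+\sum_{j\in\mathcal N_l}\big[S_{jl}(\tilde w_j)-S_{jl}(\tilde w_j^{(l)})\big].$$

For each $w$, the $X_i(w)$ are centered, mutually independent, and independent of $\mathcal E$. Hence
$$\mathbb E\Big[\max_wS_{jl}(w)^2\,\Big|\,\mathcal E\Big]\le2V\delta\sum_iA_{ij}^2.$$
Each $\mathcal N_l$ has at most $s+1$ elements, and each $j$ belongs to at most $s+1$ of these sets. The Efron–Stein inequality and (2) now yield
$$\mathbb E\operatorname{Var}(T\mid\mathcal E)\le C\,\mathbb E\sum_lY_l^2+C\delta\sum_{i,j}A_{ij}^2\le C\delta\ell b.\tag{4}$$

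Since $(\varepsilon\delta\ell)^2/(\delta\ell b)\ge\Lambda/2\to\infty$, (3) and (4) give $T\ge c\varepsilon\delta\ell/2$ with probability tending to one. By (2), the denominator of $Z$ is $O_{\mathbb P}(\sqrt{\delta\ell b})$. The claim follows. ∎

Both applications of this lemma take $\ell\to\infty$ with $\ell=o(n)$. Then $\mathbb P(\tau_j=0)\le2^{-j}$, and $\mathbb P(\tau_j>n)\le2\ell/n$ for $j\le\ell$. The constraint $\tau_j\in[n]$ therefore contributes only $o(\ell)$ to the sum in (1).

### A.3 Adaptive Optimality

Write the characteristic function of one step as
$$\varphi(\theta)=\mathbb Ee^{2\pi\sqrt{-1}\,\theta(1+\eta_1)}=|\varphi(\theta)|\,e^{2\pi\sqrt{-1}\,\psi(\theta)}.$$
Fourier inversion gives $\mathbb P(D_j=0)=\int_0^1|\varphi|^{2j}\,d\theta$. It also gives $\mathbb P(D_j=x)\le\mathbb P(D_j=0)$ for every $x$.

*Proof of Theorem 3.4.* We first choose a time scale. Let $\Theta_r=\{\theta\in[0,1):1-|\varphi(\theta)|\le1/r\}$, with Lebesgue measure $|\Theta_r|$. Then
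$$\Gamma_n\le\int_0^1\min\Big(n,\frac1{1-|\varphi|}\Big)d\theta=\int_0^n|\Theta_r|\,dr\le1+(1+\log n)\max_{r\in[n]}r|\Theta_r|.$$
By assumption $\Gamma_n/\log^3n\to\infty$. For large $n$ we can thus fix $r\in[n]$ such that
$$r|\Theta_r|\ge\frac{\Gamma_n}{2\log n},\tag{5}$$
and this $r$ tends to infinity.

Define
$$F(i,j)=\frac1{|\Theta_r|}\int_{\Theta_r}\cos2\pi\big(\theta i-\psi(\theta)j\big)\,d\theta.$$
For $\theta\in\Theta_r$ we have $\mathbb E\cos2\pi(\theta\tau_j-\psi(\theta)j)=|\varphi(\theta)|^j\ge1-j/r$. Markov's inequality applied to $1-F$ gives
$$\mathbb P\big(F(\tau_j,j)<3/4\big)\le4j/r.\tag{6}$$
By Parseval's identity, $\sum_{i\in\mathbb Z}F(i,j)^2\le1/|\Theta_r|$. Hence, for each $j$,
$$\#\{i:F(i,j)\ge1/4\}\le b:=16/|\Theta_r|.\tag{7}$$

We next approximate $F$ by a function that the scan uses. Draw $\theta_1,\dots,\theta_R$ independently and uniformly from $\Theta_r$, and put $\psi_l=\psi(\theta_l)$. By Hoeffding's inequality, the average of the $R$ cosines is within $1/8$ of $F$ on all of $[n]^2$, except with probability at most $2n^2e^{-R/128}<1$. Fix a successful draw and round each $\theta_l,\psi_l$ to the nearest multiple of $1/(100n)$ modulo one. This changes each cosine by at most $\pi/50<1/8$.

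For every $\ell\le n$, the Fourier family therefore contains a corridor $\mathcal C$ such that, within $[n]\times[\ell]$,
$$\{F\ge3/4\}\subset\mathcal C\subset\{F\ge1/4\}.$$
By (7), $|\mathcal C|\le\ell b$. By (6), the first condition in (1) holds if $\ell\to\infty$ and $\ell/r\to0$. By (5),
$$\Lambda\ge\frac\ell r\cdot\frac{\varepsilon^2\Delta\Gamma_n}{32\log n}.$$
Let $\ell/r\to0$ slowly enough that $\Lambda/\log^2n\to\infty$. The family has at most $n(100n)^{2R}$ members, so the squared threshold of the scan is $O(\log^2n)$. Lemmas A.2 and 3.3 complete the proof. ∎

### A.4 Detection Boundary

*Proof of Theorem 3.5.* For part 1, let $|\theta|\le1/2$. Restrict the first expectation below to the event that exactly one of $\eta_1,\eta_1'$ is zero. Since $\mathbb P(\eta_1=0)\ge1/2$,
$$1-|\varphi(\theta)|^2=\mathbb E[1-\cos2\pi\theta(\eta_1-\eta_1')]\ge\mathbb E[1-\cos2\pi\theta\eta_1].$$
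The right side is at least $8\theta^2\,\mathbb E[\eta_1^2\mathbf 1\{|\theta\eta_1|\le1/2\}]\ge c\lambda|\theta|^\beta$. Thus
$$\mathbb P(D_j=0)\le\int_{-1/2}^{1/2}e^{-cj\lambda|\theta|^\beta}d\theta\le C(1+j\lambda)^{-1/\beta}.$$
Since $\beta>1$, summing over $j\le n$ gives $\Gamma_n=O(N_n)$.

For part 2, put $b_n=(1+n\lambda)^{1/\beta}$ and split each $\eta_j$ according to whether it exceeds $b_n$. For $j\le\ell$,
$$j\,\mathbb E[\eta_1\mathbf 1\{\eta_1>b_n\}]\le Cj\lambda b_n^{1-\beta}\le C\frac\ell nb_n,$$
$$j\,\mathbb E[\eta_1^2\mathbf 1\{\eta_1\le b_n\}]\le Cj\lambda b_n^{2-\beta}\le C\frac\ell nb_n^2.$$
Markov's and Chebyshev's inequalities give $\mathbb P(|\tau_j-\mathbb E\tau_j|>b_n)\le C\ell/n$.

Take a band whose slope is within $1/n$ of $1+\mathbb E\eta_1$ and whose half-width lies in $[2b_n,4b_n)$. It belongs to the family for large $n$, because $N_n\to\infty$, and its rows are intervals. If $\ell\to\infty$ and $\ell/n\to0$, it satisfies the first condition in (1), with
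$$\Lambda\ge c\,(\ell/n)\,\varepsilon^2\Delta N_n.$$

If $\varepsilon^2\Delta N_n\to\infty$, let $\ell/n\to0$ slowly enough that $\Lambda\to\infty$, and reject when $Z\ge\Lambda^{1/4}$. Both errors vanish by Lemma A.2 and the proof of Lemma 3.3. If $\varepsilon^2\Delta N_n/\log n\to\infty$, we can arrange $\Lambda/\log n\to\infty$. This suffices for the band scan, whose squared threshold is $O(\log n)$. ∎

### A.5 Higher Criticism and the Sum Test

*Proof of Proposition 3.6.* Under $H_0$ the folded values are i.i.d. uniform. Under the alternative, let $j_0$ be the first $j$ with $\eta_j>0$, or $n+1$ if there is none. Condition on $\mathcal E$.

For $j\ge j_0$ we have $\tau_j>j$. Thus $\tilde w_j$ and $\zeta'_{j+1},\dots,\zeta'_n$ are functions of $\omega_{j+1},\omega_{j+2},\dots$, and $\zeta_j'$ is uniform given these variables. By backward induction, $\zeta'_{j_0},\dots,\zeta'_n$ are i.i.d. uniform. They are also independent of $\omega_1,\dots,\omega_{j_0-1}$.

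For $j<j_0$, the value $\zeta_j'$ is a function of $\omega_j$. It is uniform if $\kappa_j=0$, and it has density $\mathbf 1\{z\le\gamma_j\}+\mathbf 1\{z\le1-\gamma_j\}$ if $\kappa_j=1$.

None of these laws depends on $h$. Given $\eta$ alone, the folded values are therefore independent, and each one before $j_0$ has $\chi^2$-divergence $2\varepsilon^2\min(\gamma_j,1-\gamma_j)$ from the uniform law. The joint divergence is at most $(1+2\varepsilon^2\Delta)^{j_0}-1$, which tends to zero in probability because $\mathbb Ej_0\le1/\lambda$. Convexity of total variation and bounded convergence finish the proof. ∎

### A.6 Worst-Case Edits

*Proof of Theorem 3.7.* In part 1 we have $k=o(n)$. At most $k$ of the $\eta_j$ are nonzero, so some $\ell=\lceil(n-k)/(k+1)\rceil\ge M_n/2$ consecutive positions have $\eta_j=0$. Choose the first such run. The pairs $(\tau_j,j)$ along it form one of the scanned segments. With probability tending to one, at least $\varepsilon\ell/2$ of its positions are kept.

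Condition on $\mathcal E$. Given $\omega_{1:\tau_j-1}$, the score $X_{\tau_j}(\tilde w_j)$ has second moment $2\delta$. Its mean is at least $2c\delta$ at a kept position, by Lemma 3.1, and it is zero at a substituted position. Martingale differences are orthogonal, so the numerator of the segment statistic is at least $c\varepsilon\delta\ell-O_{\mathbb P}(\sqrt{\delta\ell})$. The denominator is $O_{\mathbb P}(\sqrt{\delta\ell})$. Since $\varepsilon^2\delta\ell/\log n\to\infty$, the scan rejects with probability tending to one.

For part 2, the case $k=0$ is Theorem 3.2. Otherwise put $\rho=k/(n\log_2(2n))$, and let $\nu(j)$ be the largest power of two dividing $j$. Draw the $\eta_j$ independently, with $\eta_j$ uniform on $\{0,\dots,\lfloor\rho\nu(j)\rfloor\}$. The budget is respected because $\sum_{j\le n}\nu(j)\le n\log_2(2n)$.

Any $r$ consecutive positive integers include one with $\nu>r/2$. Conditioning on all other increments gives $\mathbb P(D_{j+r}=D_j)\le2/(\rho r)$. Hence
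$$\Gamma\le\frac{2(1+\log n)}{\rho}=O(M_n\log^2n),$$
and Lemma A.1 applies. ∎

### A.7 Autoregressive Cancellation

*Proof of Proposition 3.8.* We compare with an i.i.d. uniform text independent of the key.

*Reduction to an additive functional.* Given the key, the generated pairs are independent. The $i$th pair has density $1+\frac12\phi_\Delta(\zeta_{2i-1})(w_{2i-1}-w_{2i})$ with respect to the uniform law. With $\sigma(t)=(-1)^{t+1}$, the likelihood ratio given $\eta$ is therefore
$$L_\eta=\prod_i\Big(1+\frac\varepsilon2\phi_\Delta(\zeta_{2i-1})S_i\Big),\qquad S_i=\sum_{j\le n:\ \lceil\tau_j/2\rceil=i}\sigma(\tau_j)\tilde w_j.$$
Define $S_i'$ from $\tau'$ in the same way, and let $a=\varepsilon^2\Delta/2$. Integrating over the key gives $\mathbb E_0L_\eta L_{\eta'}=\mathbb E_0\prod_i(1+aS_iS_i')$.

A monomial in this product selects, for each $i$ in some set, a position $j_i$ from $S_i$ and a position $j_i'$ from $S_i'$. Both sequences are strictly increasing in $i$. The monomial thus has mean zero unless $j_i=j_i'$ for every selected $i$. Consequently
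$$\mathbb E_0L_\eta L_{\eta'}=\prod_i(1+a\,\mathbb E_0S_iS_i')\le\exp\Big(a\sum_{j=1}^nf(\tau_j,\tau_j')\Big),\tag{8}$$
where $f(t,t')=\sigma(t)\sigma(t')\mathbf 1\{\lceil t/2\rceil=\lceil t'/2\rceil\}$. All factors are positive because $a\le1/4$ and $|\mathbb E_0S_iS_i'|\le2$.

*A Poisson equation.* With $x=t'-t$, we can write $f=f_0(x)+\sigma(t)f_1(x)$, where
$$f_0(x)=\mathbf 1\{x=0\}-\tfrac12\mathbf 1\{|x|=1\},\qquad f_1(x)=-\tfrac x2\,\mathbf 1\{|x|=1\}.$$
Let $\Pi$ be the transition operator of the chain $(\tau_j,\tau_j')$, and put $\bar\lambda=\lambda(1-\lambda)$. Checking the four values of $(\eta_j,\eta_j')$ gives
$$(I-\Pi)\mathbf 1\{x=0\}=2\bar\lambda f_0(x),$$
$$(I-\Pi)[\sigma(t)v(x)]=2(1-\lambda)\,\sigma(t)\Big[v(x)+\frac\lambda2\big(v(x+1)-v(x-1)\big)\Big].$$
The difference term has operator norm at most $\lambda\le1/2$ on $\ell^1(\mathbb Z)$. A Neumann series therefore gives a function $v$ with $\|v\|_1\le2$ for which the last expression equals $\sigma(t)f_1(x)$. Then
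$$\Psi(t,t')=\frac{\mathbf 1\{x=0\}}{2\bar\lambda}+\sigma(t)v(x)$$
satisfies $f=\Psi-\Pi\Psi$ and $\|\Psi\|_\infty\le C/\lambda$.

It follows that $\sum_{j\le n}f(\tau_j,\tau'_j)=\mathcal M_n+O(1/\lambda)$, where $\mathcal M$ is the martingale with increments $\Psi(\tau_j,\tau_j')-\Pi\Psi(\tau_{j-1},\tau_{j-1}')$. These increments are bounded by $C/\lambda$. Their conditional variances are at most $W(D_{j-1})$, where
$$W(x)=\frac{\mathbf 1\{|x|\le1\}}{\bar\lambda}+2\sum_{|y-x|\le1}v(y)^2,\qquad\sum_xW(x)\le\frac C\lambda.$$

*The exponential moment.* Theorem 3.5 gives $\Gamma_n=O(n^{(1+d)/2})$. The assumption $2p+q>(1+3d)/4\ge d$ then implies
$$a/\lambda\to0\qquad\text{and}\qquad a^2(1+\Gamma_n)/\lambda\to0.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(2a\mathcal M_j-4a^2\sum_{i<j}W(D_i)\big)$ is a supermartingale for large $n$. By the Cauchy–Schwarz inequality, and since $a^2\|W\|_\infty\to0$,
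$$\big(\mathbb Ee^{a\mathcal M_n}\big)^2\le\mathbb E\exp\Big(4a^2\sum_{j=0}^{n-1}W(D_j)\Big)\le\mathbb E\prod_{j=0}^{n-1}\big(1+8a^2W(D_j)\big).$$

Because $\mathbb P(D_j=y)\le\mathbb P(D_j=0)$ for all $y$, every starting point $x$ satisfies
$$\sum_{j=0}^{n-1}\mathbb EW(x+D_j)\le\frac{C(1+\Gamma_n)}{\lambda}.$$
Expanding the last product and using the Markov property bounds its mean by $\sum_{r\ge0}\big(Ca^2(1+\Gamma_n)/\lambda\big)^r$, which tends to $1$. Together with (8), this gives $\mathbb E_0L^2\to1$. ∎
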